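# Context Spaces from Co-occurrence: How Far the Squared-Norm Law Forces the Loglinear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Li, Liang, Ma and Risteski showed that a loglinear model of text obeys the law $\log p(w,w')\approx\|v_w+v_{w'}\|^2/2d-2\log Z$. This paper determines, up to constant factors, how far that implication can be turned into an equivalence. We keep their prior on the $n$ word vectors, with lengths reaching up to about $\kappa\sqrt d$, and take $\log^2n\le d\le n^{o(1)}$. We allow *any* model in which neighboring words are independent draws given a shared latent context.

Suppose such a model obeys the law for all pairs, repeated words included, with error $d^{-\omega(1)}$. Then it is approximately loglinear, with unit context vectors and a constant partition function. On words of length about $\sigma\sqrt d$, where $1\le\sigma\le\kappa$, its mean relative error (capped at 1) is asymptotically $O(\sigma^2/\kappa)$. This cannot be improved: an explicit model obeys the law exactly and has error $\Omega(\min\{1,\sigma^2/\kappa\})$ against every loglinear fit. We also show that no fixed polynomial accuracy $d^{-k}$ suffices for the converse.

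## 1 Introduction

Word embeddings are usually fitted to the statistics of word pairs. Arora et al. (2015) gave these fits a generative meaning. In their model a latent context $c$ emits the word $w$ with probability $\exp(\langle v_w,c\rangle)/Z_c$. For random word vectors they proved that $Z_c$ is nearly constant, and deduced the *squared-norm law*

$$\log p(w,w')=\frac{\|v_w+v_{w'}\|^2}{2d}-2\log Z\pm\epsilon \tag{1.1}$$

with $\epsilon=o(1)$. Later work sharpened the error (Arora et al., 2016), treated longer tuples of words (Bollegala et al., 2018), and changed or removed the prior (Lu et al., 2023; Xu et al., 2023). These results all go from the model to the law.

Training, however, sees only the law. To read the fitted vectors as a description of how contexts produce words, one needs the opposite implication.

The closest result in that direction comes from probability theory. Newman (2026) conjectured that an infinite exchangeable sequence with one jointly Gaussian pair is a Gaussian process, and proved this with four coordinates in place of two. Zheng and Zhou (2026) proved the conjecture using Hardy's uncertainty principle. In our terms, theirs is a converse for a continuum of words of unbounded length that obey the law exactly.

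On bounded sets uniqueness fails. The Gaussian integral behind (1.1) also gives the positive random features of Choromanski et al. (2021). Likhosherstov et al. (2022) found other features for the same kernel that are positive on a given bounded set. These works do not say how far from loglinear a model can be.

We answer that question for a finite random vocabulary with bounded scales. The law forces the loglinear form on words much shorter than $\sqrt\kappa\cdot\sqrt d$, and does not force it on much longer ones. The proof is a real-variable argument that relies on high dimension and on the random directions of the word vectors.

## 2 The squared-norm law: two questions and their answers

**Question 1.** Must a latent-context model that obeys (1.1) be close to loglinear? Pair probabilities determine only the inner products between the functions $c\mapsto p(w|c)$. Any rotation of these functions preserves the inner products, so a converse has to use the fact that probabilities are nonnegative.

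**Question 2.** If (1.1) holds with no error at all, does the distance from loglinearity vanish as the vocabulary and the dimension grow?

### 2.1 Our answers to Questions 1 and 2

The answer to Question 1 is yes for short words, provided that the law is accurate enough and the vocabulary also contains long words. The law makes the emission probabilities of short words a smoothed version of those of long words. A smoothed nonnegative function is nearly log-convex, and the law leaves little room for it to be anything but log-affine. Theorem 1 makes this precise, and Theorem 4 shows that high accuracy is needed.

The answer to Question 2 is no. Theorem 3 gives a model with $\epsilon=0$ whose error matches the bound of Theorem 1 up to an absolute constant.

The threshold can be read in terms of frequency. Under (1.1), a word of length $\sigma\sqrt d$ has probability about $e^{\sigma^2/2}/Z$. The loglinear form is therefore forced when $\log(Zp(w))$ is much smaller than the square root of its largest value in the vocabulary. For words well above that level, it can fail on nearly every occurrence.

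## 3 Generative model

A *context model* is a probability space $(\Omega,\pi)$ together with a distribution $p(\cdot|c)$ on the $n$ words for each $c\in\Omega$. No geometry is assumed on $\Omega$. The pair probabilities are

$$p(w,w')=\int p(w|c)\,p(w'|c)\,\pi(dc).$$

This is the slow-drift limit of a random walk model, in which neighboring words share their context.

The model *obeys the law with error $\epsilon$* if, for some $Z$, (1.1) holds for all $w,w'$, including $w=w'$. Arora et al. state the law for distinct words. A converse needs some condition on repeated words, because independent multiplicative noise on each word is invisible to distinct pairs.

**Model details.** Fix $\kappa\ge1$ and a distribution $\nu$ on $[0,\kappa]$ whose support contains $\kappa$. The word vectors are $v_w=s_wg_w$, where $s_w\sim\nu$ and $g_w\sim\gamma=N(0,I_d)$ are all independent. This is the prior of Arora et al. with the factor $\sqrt d$ moved into the Gaussian. We let $n\to\infty$ with

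$$\log^2n\le d\le n^{o(1)}.$$

"With high probability" refers to the word vectors. The context model may depend on them arbitrarily.

**Distance from loglinearity.** A *loglinear fit* assigns to each context a vector $\hat c\in\mathbb R^d$ and a number $\hat Z_c>0$. It predicts $\hat p(w|c)=\exp(\langle v_w,\hat c\rangle)/\hat Z_c$.

Fix $\sigma\in[1,\kappa]$ such that $I=[\sigma/2,\sigma]$ has $\nu(I)>0$. Draw a token $(c,w)$ from $\pi(dc)\,p(w|c)$, and define

$$\mathrm{err}_\sigma(\hat p)=\mathbb E\left[\min\left\{1,\left|1-\frac{\hat p(w|c)}{p(w|c)}\right|\right\}\;\middle|\;s_w\in I\right].$$

**Models from features.** Write $x_w=v_w/\sqrt d$. Positive square-integrable functions $f_x(c)$ on a probability space $(\Omega,\mu)$ define a context model by

$$p(w|c)=\frac{e^{\|x_w\|^2/2}f_{x_w}(c)}{Z_c},\qquad \pi(dc)=\frac{Z_c^2}{Z^2}\,\mu(dc), \tag{3.1}$$

where $Z_c$ and $Z$ are the normalizing constants. If $\mathbb E_\mu[f_xf_{x'}]=e^{\langle x,x'\rangle}$, this model obeys the law with $\epsilon=0$. For example, $f_x(u)=e^{\langle x,u\rangle-\|x\|^2/2}$ with $u\sim\gamma$ gives an exactly loglinear model with $\epsilon=0$.

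## 4 From co-occurrence probabilities to the loglinear form

**Notation.** Terms $o(1)$ refer to $n\to\infty$ with $\kappa,\nu,\sigma$ fixed. They are uniform over context models and fits.

**Theorem 1** *Let $\epsilon\le d^{-\omega(1)}$. With high probability, every context model that obeys the law with error $\epsilon$ admits unit vectors $\hat c$, not depending on $\sigma$, such that the fit $\hat p(w|c)=\exp(\langle v_w,\hat c\rangle)/Z$ satisfies*

$$\mathrm{err}_\sigma(\hat p)\le\frac{7\sigma^2}{\kappa}+o(1).$$

Here $Z$ is the constant in (1.1). The theorem thus recovers the exponential form, the unit length of contexts, and the constant normalizer.

The main ingredient is a statement about nonnegative functions on Gaussian space. For a function $G(c,g)$, let $G^{=k}$ be its degree-$k$ Hermite component in $g$, and let

$$U_\rho G(c,g)=\mathbb E_{g'\sim\gamma}\,G\big(c,\rho g+\sqrt{1-\rho^2}\,g'\big).$$

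The operator $U_\rho$ is self-adjoint and multiplies $G^{=k}$ by $\rho^k$. Norms of such functions are taken in $L^2(\pi\times\gamma)$.

**Theorem 2** *Consider a sequence of functions $G\ge0$ such that*

$$\|G^{=0}-1\|=o(1),\qquad \|G^{=1}\|^2=\kappa^2+o(1),\qquad \|G^{=2}\|^2\le\kappa^4/2+o(1),$$

*and $\|U_{s/\kappa}G\|^2\le e^{s^2}+o(1)$ uniformly in $s\in[0,\kappa]$. Let $\hat c$ be the unit vector along $\mathbb E_g[G(c,g)\,g]$, or any unit vector if this is zero. Then, uniformly in $s\in[0,\kappa]$,*

$$\mathbb E\left|U_{s/\kappa}G-e^{s\langle g,\hat c\rangle-s^2/2}\right|\le\frac{4\sqrt{s^4+2s^2}}{\kappa}+o(1).$$

We outline the argument here; the proofs are in Appendix A. The law implies that the rescaled emission probability of $w$ is close to $U_{s_w/\kappa}G(c,g_w)$, where $G\ge0$ describes the longest words.

Since $G$ is nonnegative, its correlation with an exponential is at least its correlation with a tangent line to that exponential. The latter involves only $G^{=0}$ and $G^{=1}$. The resulting lower bound nearly meets the Cauchy–Schwarz upper bound given by $p(w,w)$, which yields closeness in $L^2$. Approximate log-convexity then carries the estimate from contexts that emit $w$ twice to contexts that emit it once.

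## 5 Models that obey the law and are not loglinear

Take the Hermite expansion of the loglinear feature, move its quadratic term to an independent Gaussian, and reverse the sign of its cubic term. Neither change affects pair statistics. The result is

$$h_\tau(z,z')=e^{z-\tau^2/2}+\frac{z'^2-z^2}{2}-\frac{z^3}{3}+\tau^2z, \tag{5.1}$$

which is positive for $0\le\tau\le1/10$.

To accommodate long words we multiply independent copies. Let $r=\lceil C_0\kappa^2\rceil$ for a large absolute constant $C_0\ge400$. Under $\mu$, a context consists of independent vectors $u_1,u_1',\dots,u_r,u_r'\sim\gamma$. Put

$$f_x(c)=\prod_{j=1}^r h_{\|y\|}\big(\langle y,u_j\rangle,\langle y,u_j'\rangle\big),\qquad y=x/\sqrt r. \tag{5.2}$$

**Theorem 3** *If all word vectors have length at most $2\kappa\sqrt d$, the model given by (3.1) and (5.2) obeys the law with $\epsilon=0$. With high probability this length condition holds, and every loglinear fit satisfies*

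$$\mathrm{err}_\sigma(\hat p)\ge c_0\min\{1,\sigma^2/\kappa\}-o(1)\qquad\text{and}\qquad \mathrm{err}_\sigma(\hat p)\ge1-\frac{C\kappa}{\sigma^2}-o(1),$$

*where $c_0,C>0$ are absolute constants.*

Each factor adds a nonlinear term of size $\sigma^2/r$ to $\log f_x$. Together these terms fluctuate on the scale $\sigma^2/\sqrt r\asymp\sigma^2/\kappa$. The lower bound allows context vectors of any length and arbitrary normalizers.

The accuracy assumed in Theorem 1 cannot be replaced by a fixed power of $d$.

**Theorem 4** *For every integer $k\ge1$ there is $\delta_k>0$, independent of $\kappa$ and $\nu$, with the following property. If $\nu([1/2,1])>0$, then with high probability some context model obeys the law with error $O(d^{-k})$ and has $\mathrm{err}_1(\hat p)\ge\delta_k-o(1)$ for every loglinear fit.*

For $\kappa>7/\delta_k$ this exceeds the bound of Theorem 1. We do not determine the best constants in Theorems 1 and 3.

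# Supplementary Material: Proofs

We write $\mathrm{avg}_w$ for $\frac1n\sum_w$. Since $d\ge\log^2n$, Gaussian tail bounds give, with high probability,

$$\max_w\big|\|g_w\|^2/d-1\big|+\max_{w\ne w'}|\langle g_w,g_{w'}\rangle|/d=O(d^{-1/4}).$$

We work on this event. In particular $\|x_w\|=s_w+o(1)\le2\kappa$ for all $w$, and $\langle x_w,x_{w'}\rangle=o(1)$ for all $w\ne w'$. If $\epsilon=o(1)$, summing the law over both words, and then over one word, gives

$$Z=(1+o(1))\sum_we^{\|x_w\|^2/2},\qquad p(w)=(1+o(1))\,e^{\|x_w\|^2/2}/Z. \tag{S}$$

## A Proofs of Theorems 1 and 2

We derive Theorem 1 from Theorem 2 and two lemmas stated after the derivation. Section A.1 proves Theorem 2.

**Proof of Theorem 1.** Put $f_w(c)=Ze^{-\|x_w\|^2/2}p(w|c)\ge0$. The law becomes

$$\mathbb E_\pi[f_wf_{w'}]=\exp(\langle x_w,x_{w'}\rangle\pm\epsilon). \tag{A.1}$$

Choose $K\to\infty$ so slowly that $d^K=n^{o(1)}$ and $\epsilon d^K\to0$. For coefficients $\theta_S$ indexed by the sets $S\subseteq[d]$ with $|S|\le K$, define

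$$P_\theta(s,g)=\sum_S\theta_S\,s^{|S|}g^S,\qquad g^S=\prod_{i\in S}g_i.$$

Lemma 5 provides coefficients $\theta(c)$ such that $P=P_{\theta(c)}$ satisfies

$$\mathrm{avg}_w\,\mathbb E_\pi\big(f_w-P(s_w,g_w)\big)^2=o(1),\qquad \beta_k:=\mathbb E_\pi\sum_{|S|=k}\theta_S^2\le\frac1{k!}. \tag{A.2}$$

In particular $\mathbb E_\pi\|\theta\|^2\le e$.

*Step 1: from words to Gaussian space.* We have $|P_\theta|\le\|\theta\|N(g)$, where $N^2=\sum_S\kappa^{2|S|}(g^S)^2$. Every fixed moment of $N$ is at most $d^{O(K)}=n^{o(1)}$. Apply Lemma 6(a), with $\|\theta\|\le1$, to the functions

$$P_\theta^2,\qquad (P_\theta)_-^2,\qquad e^{s^2/2}P_\theta,$$

where $(\cdot)_-$ is the negative part. By Markov's inequality and homogeneity, the following holds with high probability for all $\theta$ at once. The averages of these functions over words differ from their $\nu\times\gamma$ integrals by $o(1)\|\theta\|^2$, $o(1)\|\theta\|^2$ and $o(1)\|\theta\|$ respectively. We use each in turn.

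First, (A.1) and (A.2) give

$$\sum_k\beta_k\int s^{2k}\,d\nu=\int e^{s^2}\,d\nu+o(1).$$

All moments of $\nu$ are positive and $\beta_k\le1/k!$. Hence $\beta_k\to1/k!$ for every fixed $k$.

Second, $P_-\le|f_w-P|$ at each word, so $\int\|P(s,\cdot)_-\|^2\,d\nu=o(1)$. Moreover,

$$\|P(\kappa,\cdot)-P(s,\cdot)\|^2\le\sum_k(\kappa^k-s^k)^2/k!,$$

and the right side tends to zero as $s\to\kappa$. Since $\kappa$ lies in the support of $\nu$, it follows that $\|P(\kappa,\cdot)_-\|=o(1)$.

Third, $\sum_wp(w|c)=1$ says that $\mathrm{avg}_w\,e^{\|x_w\|^2/2}f_w(c)=Z/n$ for every $c$. By (A.2), the left side is within $o(1)$ in $L^2(\pi)$ of $\theta_\emptyset\int e^{s^2/2}d\nu$. By (S), the right side tends to $\int e^{s^2/2}d\nu$. Thus $\|\theta_\emptyset-1\|=o(1)$.

*Step 2: applying Theorem 2.* Let $G$ be the positive part of $P(\kappa,\cdot)$. Then $\|G-P(\kappa,\cdot)\|=o(1)$. Since $U_\rho$ is a contraction and $U_\rho g^S=\rho^{|S|}g^S$,

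$$\|U_{s/\kappa}G-P(s,\cdot)\|=o(1)\quad\text{uniformly in }s\le\kappa.$$

So Step 1 and (A.2) verify all the hypotheses of Theorem 2. Let $\ell_s=e^{s\langle g,\hat c\rangle-s^2/2}$. As $\sigma\ge1$ and $4\sqrt3<7$, we obtain

$$\mathbb E|P(s,\cdot)-\ell_s|\le7\sigma^2/\kappa+o(1)\quad\text{uniformly in }s\in I. \tag{A.3}$$

*Step 3: back to words.* Let $\ell_w$ be the value of $\ell_s$ at $(s_w,g_w)$. Then $\hat p/p=(1+o(1))\,\ell_w/f_w$, and $\mathbb E_\pi f_w=1+o(1)$ by (S). Therefore

$$\mathrm{err}_\sigma(\hat p)=\frac{\mathrm{avg}_w\,\mathbf 1_I(s_w)\,e^{s_w^2/2}\,\mathbb E_\pi\min\{f_w,|f_w-\ell_w|\}}{\int_Ie^{s^2/2}\,d\nu}+o(1). \tag{A.4}$$

Contexts with $\|\theta(c)\|>d$ have probability at most $e/d^2$, so they contribute $o(1)$ by Cauchy–Schwarz. On the other contexts, (A.2) lets us replace the summand, at a total cost of $o(1)$, by

$$\psi_{\theta,\hat c}(s,g)=\mathbf 1_I(s)\,e^{s^2/2}\min\{|P_\theta|,|P_\theta-\ell_s|\}.$$

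The minimum is $N$-Lipschitz in $\theta$. It is unchanged when $\ell_s$ is replaced by $\min\{\ell_s,2|P_\theta|\}$, so it is $2\kappa dN\|g\|$-Lipschitz in $\hat c$. Lemma 6(a) therefore replaces the average over words by the integral, with error $o(1)$ uniformly over $\|\theta\|\le d$ and $\|\hat c\|=1$. Substituting (A.3) into (A.4) completes the proof. ∎

**Lemma 5** *With high probability, every family $(f_w)$ satisfying (A.1) admits coefficients $\theta(c)$ satisfying (A.2).*

**Proof.** Let $\phi_w=(x_w^S)_{|S|\le K}\in\mathbb R^D$, where $D\le d^K$. Let $A$ and $B$ be the Gram matrices of the $f_w$ and of the $\phi_w$, and let $\Gamma_{ww'}=e^{\langle x_w,x_{w'}\rangle}$. Expanding the exponential in monomials shows that $\Gamma\succeq B$. By (A.1), $\|A-\Gamma\|_{\rm op}=O(n\epsilon)$.

Since $A\succeq0$ and $B$ has rank at most $D$, the matrix $A-B$ has at most $D$ negative eigenvalues. Each has size $O(n\epsilon)$, because $A-B\succeq A-\Gamma$. The trace norm thus satisfies

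$$\|A-B\|_{\rm tr}\le\operatorname{tr}(\Gamma-B)+O(Dn\epsilon).$$

Taking expectations over the word vectors,

$$\frac1n\,\mathbb E\operatorname{tr}(\Gamma-B)=\int\Big[(1-2s^2/d)^{-d/2}-\sum_{k\le K}\binom dk(s^2/d)^k\Big]d\nu\to0.$$

So $\|A-B\|_{\rm tr}=o(n)$ on a high-probability event that does not depend on $(f_w)$.

For positive semidefinite matrices, the inequality of Powers and Størmer (1970) states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_{\rm tr}$. Polar decomposition gives contractions $V_1,V_2$ with $f_w=V_1A^{1/2}e_w$ and $V_2\phi_w=B^{1/2}e_w$, where $e_w$ is a standard basis vector. Hence $V=V_1V_2$ is a contraction from $\mathbb R^D$ to $L^2(\pi)$ with

$$\sum_w\|f_w-V\phi_w\|^2=o(n).$$

Set $\theta_S=d^{-|S|/2}Ve_S$. Then $P(s_w,g_w)=V\phi_w$ and $\beta_k\le\binom dkd^{-k}\le1/k!$. ∎

The next lemma collects two standard bounds (van der Vaart and Wellner, 1996, Theorems 2.6.7, 2.7.11, 2.14.1 and 2.14.2).

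**Lemma 6** *Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $\mathcal E=\mathbb E\sup_\psi|\mathrm{avg}_w\,\psi(\xi_w)-\mathbb E\psi|$ for a class of functions $\psi$.*

*(a) Suppose the class is indexed by points $y$ in a ball of radius $M$ in $\mathbb R^m$, with $|\psi_y|\le\Lambda$ and $|\psi_y-\psi_{y'}|\le\Lambda\|y-y'\|$ for a function $\Lambda$. Then $\mathcal E\le C\|\Lambda\|_2\sqrt{m\log(2+M)/n}$.*

*(b) Suppose the class consists of the functions $\Lambda\mathbf 1_H$, where $H$ ranges over a family of sets of VC dimension $m$. Then $\mathcal E\le C\|\Lambda\|_2\sqrt{m/n}$.*

### A.1 Analyzing nonnegative functions

**Proof of Theorem 2.** Let $X=\langle g,\hat c\rangle$, $\ell_\lambda=e^{\lambda X-\lambda^2/2}$ and $F_s=U_{s/\kappa}G$. Put

$$t=s^2,\qquad \eta^2=(t^2+2t)/\kappa^2.$$

We must show that $\mathbb E|F_s-\ell_s|\le4\eta+o(1)$. The left side is at most $2+o(1)$, so we may assume $\eta\le1/2$. Then $t\le\kappa^2/8$.

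*Step 1: the linear component is rarely small.* Define functions of $c$ by

$$a=\mathbb E_gG,\qquad b=\mathbb E_g[GX]/\kappa\ge0,\qquad q=\mathbb E_g[G(X^2-1)]/\kappa^2.$$

The hypotheses give $\|a-1\|=o(1)$, $\|b\|=1+o(1)$ and $\|q\|\le1+o(1)$. Because $G\ge0$, Cauchy–Schwarz gives $(\mathbb E_g[GX])^2\le a\,\mathbb E_g[GX^2]$. That is,

$$b^2/a\le q+a/\kappa^2,$$

with the convention $0/0=0$. So $\|b^2/a\|\le1+\kappa^{-2}+o(1)$. By Hölder's inequality,

$$\mathbb Eb^2=\mathbb E\big[(ab)^{2/3}(b^2/a)^{2/3}\big]\le\big(\mathbb E[ab]\cdot\|b^2/a\|\big)^{2/3}.$$

Since $\mathbb E[ab]=\mathbb Eb+o(1)$, we conclude that

$$\mathbb Eb\ge1-\kappa^{-2}-o(1). \tag{A.5}$$

*Step 2: correlation with the exponential.* From $U_\rho\ell_\lambda=\ell_{\rho\lambda}$ we get $\mathbb E[F_s\ell_s]=\mathbb E[G\ell_{t/\kappa}]$. The tangent line at $X=\kappa$ gives

$$\ell_{t/\kappa}\ge e^{t-t^2/(2\kappa^2)}\big(1+t(X/\kappa-1)\big).$$

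Multiplying by $G\ge0$ and using (A.5),

$$e^{-t}\,\mathbb E[F_s\ell_s]\ge e^{-t^2/(2\kappa^2)}(1-t/\kappa^2)-o(1)\ge1-\eta^2/2-o(1). \tag{A.6}$$

*Step 3: three shifts.* For $j=1,2,3$ let $R_j(c,g)=(F_s/\ell_s)(c,\,g+js\hat c)$. Shifting $g$ by $\lambda\hat c$ multiplies its density by $\ell_\lambda$. This gives

$$\mathbb E|R_1-1|=\mathbb E|F_s-\ell_s|,\qquad \mathbb ER_1=1+o(1),$$

$$\mathbb ER_2=e^{-t}\,\mathbb E[F_s\ell_s],\qquad \mathbb ER_2^2=e^{-t}\|F_s\|^2\le1+o(1),$$

$$\mathbb ER_3=e^{-2t}\,\mathbb E[F_s\ell_{2s}]=e^{-2t}\,\mathbb E[F_{\sqrt2s}\,\ell_{\sqrt2s}]\le1+o(1).$$

In the last line, both expectations equal $\mathbb E[G\ell_{2t/\kappa}]$, and the bound is Cauchy–Schwarz. With (A.6) we obtain

$$\|R_2-1\|^2\le\eta^2+o(1). \tag{A.7}$$

*Step 4: log-convexity.* We use a standard property of $U_\rho$, which is central in Eldan and Lee (2018). The function $e^{\rho^2\|g\|^2/(2(1-\rho^2))}U_\rho G$ is the Laplace transform of a nonnegative measure, so it is log-convex in $g$. Take $\rho=s/\kappa$. Since $\log\ell_s$ is affine,

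$$R_2\le M\sqrt{R_1R_3},\qquad M^2=\exp\frac{t^2}{\kappa^2-t}\le e^{8\eta^2/7}\le1+\tfrac43\eta^2.$$

Decompose

$$R_1-R_2=\sqrt{R_1}\big(\sqrt{R_1}-M\sqrt{R_3}\big)+\big(M\sqrt{R_1R_3}-R_2\big).$$

For the first term we use Cauchy–Schwarz and

$$\big\|\sqrt{R_1}-M\sqrt{R_3}\big\|^2\le1+M^2-2\,\mathbb ER_2+o(1)\le\tfrac73\eta^2+o(1).$$

The second term is nonnegative, with mean at most $M-\mathbb ER_2+o(1)\le\frac76\eta^2+o(1)$. Adding the contribution of (A.7) and using $\eta\le1/2$,

$$\mathbb E|R_1-1|\le\Big(1+\sqrt{7/3}+\tfrac7{12}\Big)\eta+o(1)\le4\eta+o(1).\qquad∎$$

## B Proofs of Theorems 3 and 4

Both examples apply (3.1) to features of the form

$$f_x(c)=\Phi\big(\|x\|,\langle x,u_1\rangle,\dots,\langle x,u_m\rangle\big)>0,$$

with $m$ fixed, independent $u_j\sim\gamma$, and $\mathbb E_\mu f_x=1$. Let $\mathbb P_s$ be the law of $Y\in\mathbb R^m$ with density $\Phi(s,sY)$ relative to the standard Gaussian. Define

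$$Q(L)=\sup\ \mathbb P_s\big[\log\Phi(s,sY)-\langle b,Y\rangle\in J\big],$$

where the supremum is over $s\in I$, $b\in\mathbb R^m$ and intervals $J$ of length $L$. Lemma 7, proved last, shows that under any fit, $\log(p/\hat p)$ falls in a given interval of length $L$ with probability at most $Q(2L)+o(1)$.

**Proof of Theorem 3.** *Positivity.* If $\|x\|\le2\kappa$, then $\tau=\|x\|/\sqrt r\le1/10$. Write $h_\tau=H(z)+z'^2/2$. For $z\ge0$, the bounds $z^2e^{-z}/2<0.28$ and $z^3e^{-z}/3<0.45$ give

$$H(z)\ge(0.99-0.73)\,e^z>0.$$

For $z=-\zeta<0$,

$$H(z)\ge0.99\,e^{-\zeta}+\big(\zeta^3/3-\zeta^2/2-0.01\,\zeta\big).$$

The bracket is positive for $\zeta\ge1.6$. For $\zeta\le1.6$ it is at least $-1/6-0.016>-0.19$, while $0.99\,e^{-\zeta}>0.19$. So $h_\tau>0$.

*The law.* Let $W_k(z)=\tau^k\mathrm{He}_k(z/\tau)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. Then $e^{z-\tau^2/2}=\sum_kW_k(z)/k!$, and (5.1) reads

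$$h_\tau(z,z')=\sum_{k\ne2,3}\frac{W_k(z)}{k!}+\frac{W_2(z')}{2!}-\frac{W_3(z)}{3!}.$$

With $\tau=\|y\|$ in the first factor and $\tau=\|y'\|$ in the second,

$$\mathbb E\big[W_k(\langle y,u\rangle)\,W_l(\langle y',u\rangle)\big]=\mathbf 1_{k=l}\,k!\,\langle y,y'\rangle^k.$$

Also $W_2(z')$ has mean zero and is independent of $u$. Each factor of (5.2) therefore has mean one and kernel $e^{\langle y,y'\rangle}$. Multiplying the $r$ factors gives $\mathbb E_\mu[f_xf_{x'}]=e^{\langle x,x'\rangle}$, so the law holds exactly.

*Anticoncentration.* Fix $s\in I$, and let $\tau=s/\sqrt r$ and $\lambda=\tau^2/16$. Under $\mathbb P_s$, the variable in the definition of $Q$ is a sum of $r$ independent terms

$$T_j=\log h_\tau(\tau Y_j,\tau Y_j')-b_jY_j-b_j'Y_j'.$$

On the square $|Y_j|,|Y_j'|\le1$ we have $0.89\le H\le1.11$. There the density of $(Y_j,Y_j')$ is bounded below by an absolute constant, and

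$$\frac{\partial^2T_j}{\partial Y_j'^2}=\tau^2\,\frac{H-z'^2/2}{(H+z'^2/2)^2}\ge\frac{\tau^2}2.$$

For fixed $Y_j\in[-1,1]$, the function $T_j$ has at most two monotone pieces on $[-1,1]$. On each piece it stays in an interval of length $\lambda$ over a distance of at most $\sqrt{4\lambda/\tau^2}=1/2$. Thus $T_j$ misses any such interval on at least half of the square. This has probability at least an absolute constant $c_1>0$, whatever $b_j$ and $b_j'$ are.

We now use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If each of $r$ independent variables lies in every interval of length $\lambda$ with probability at most $1-c_1$, then their sum lies in an interval of length $L\ge\lambda$ with probability at most $CL/(\lambda\sqrt{c_1r})$. Since $\lambda=s^2/(16r)$ and $s\ge\sigma/2$, a large enough $C_0$ gives

$$Q(2L)\le\frac{C_1L\kappa}{\sigma^2}+\frac1{4\kappa}\qquad\text{for all }L>0, \tag{B.1}$$

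where $C_1\ge1$ is an absolute constant.

*The two bounds.* Take $L=\min\{1,\sigma^2/\kappa\}/(4C_1)$. By (B.1) and Lemma 7, $|\log(p/\hat p)|>L/2$ with probability at least $1/2-o(1)$. Hence $\mathrm{err}_\sigma\ge L/8-o(1)$, which is the first bound.

For the second, the event $|1-\hat p/p|\le\alpha$ confines $\log(p/\hat p)$ to an interval of length $\log\frac{1+\alpha}{1-\alpha}$. Its probability is monotone in $\alpha$, so it suffices to apply Lemma 7 on arbitrarily fine finite grids. We get

$$1-\mathrm{err}_\sigma\le\frac{C_1\kappa}{\sigma^2}\int_0^1\log\frac{1+\alpha}{1-\alpha}\,d\alpha+\frac1{4\kappa}+o(1)\le\frac{C\kappa}{\sigma^2}+o(1),$$

using $\sigma\le\kappa$. ∎

**Proof of Theorem 4.** Let $\chi$ be the orthonormal polynomial of degree $4k$ for the standard Gaussian measure restricted to $[0,\beta]$, extended by zero. Here $\beta<1$ is chosen below. Let $\ell_s(Y)=e^{sY-s^2/2}$. For $s=\|x\|$ and $Y=\langle x,u\rangle/s$, put

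$$f_x(u)=\ell_s(Y)-2\cdot\mathbf 1_{s\le2}\,\langle\ell_s,\chi\rangle\,\chi(Y),$$

with $f_0=1$.

We have $\|\chi\|_\infty=O_k(\beta^{-1/2})$. Since $\chi$ is orthogonal to constants, $\langle\ell_s,\chi\rangle=O(\beta^{3/2})$ for $s\le2$. Also $\ell_s\ge e^{-2}$ on $[0,\beta]$ for these $s$. So $f_x>0$ once $\beta$ is small in terms of $k$.

The modification is a reflection in $L^2$, so $\mathbb Ef_x^2=e^{\|x\|^2}$ exactly. It leaves the Hermite coefficients of degree below $4k$ unchanged. Distinct words have cosine $O(d^{-1/4})$, so for them

$$\mathbb E[f_xf_{x'}]=e^{\langle x,x'\rangle}+O(d^{-k}).$$

The model therefore obeys the law with error $O(d^{-k})$.

Next, $\langle\ell_s,\chi\rangle\ne0$ for $s>0$. To see this, subtract from $\ell_s$ its interpolating polynomial at the $4k$ roots of $\chi$, which does not change the inner product. Because $\ell_s^{(4k)}>0$, the remainder on $[0,\beta]$ is $\chi$ times a function of one sign. By compactness, there are $\alpha>0$ and a subinterval of $[0,\beta]$ on which $|\log(f_x/\ell_s)|\ge\alpha$ for all $s\in[1/2,1]$.

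Suppose an affine function of $Y$ is within $\delta$ of $\log f_x$ with $\mathbb P_s$-probability greater than $1-\delta$. If $\delta$ is small, this happens at some point of that subinterval, at some point of $[-2,-1]$, and at some point of $[1,2]$. At the last two points $f_x=\ell_s$, so the affine function is within $\delta$ of $\log\ell_s$ throughout $[-1,1]$. This forces $\alpha\le2\delta$.

Hence $Q(2\delta)\le1-\delta$ for some $\delta\in(0,1)$ depending only on $k$. Lemma 7 now gives $\mathrm{err}_1\ge\delta^2/4-o(1)$. ∎

**Lemma 7** *In either example, fix $L>0$. With high probability, every loglinear fit and every interval $J$ of length $L$ satisfy*

$$\Pr\big[\log(p/\hat p)\in J\;\big|\;s_w\in I\big]\le Q(2L)+o(1).$$

**Proof.** By (3.1), the law of a token is proportional to $(Z_c/Z)\,e^{\|x_w\|^2/2}f_{x_w}(c)\,\mu(dc)$. By (S) and $\mathbb E_\mu f_x=1$,

$$\mathbb E_\mu(Z_c/Z-1)^2=2-2\,\mathbb E_\mu Z_c/Z=o(1).$$

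The features are bounded in $L^2(\mu)$, so we may drop the factor $Z_c/Z$ at a cost of $o(1)$.

Fix $c$. Up to a constant depending only on $c$,

$$\log(p/\hat p)=\|x\|^2/2+\log f_x(c)-\langle v,\hat c\rangle.$$

As $\hat c$, this constant and $J$ vary, the events in question are preimages of slabs in $\mathbb R^{d+1}$ under one fixed map. Their VC dimension is $O(d)$. Apply Lemma 6(b) with

$$\Lambda=\mathbf 1_I(s)\,\mathbf 1_{\|x\|\le2\kappa}\,e^{\|x\|^2/2}f_x(c),$$

and integrate over $\mu$, which does not depend on the vocabulary. Replacing the average over words by the $\nu\times\gamma$ integral then costs $O(\sqrt{d/n})$ in expectation, uniformly over fits. By Markov's inequality it costs $o(1)$ with high probability.

Finally, let $e_1,\dots,e_m$ be the Gram–Schmidt orthonormalization of $u_1,\dots,u_m$, and put $Y_j=\langle g,e_j\rangle$. Given $c$, the vector $Y$ is standard Gaussian. Since $m$ is fixed, $\|x\|-s$ and $\langle x,u_j\rangle-sY_j$ tend to zero in probability. The function $\Phi$ is positive and continuous when its first argument is near $I$, so

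$$\log f_x(c)-\log\Phi(s,sY)\to0$$

in probability. Both $f_x(c)$, restricted to $\|x\|\le2\kappa$, and $\Phi(s,sY)$ are bounded in $L^2$. Hence $\Lambda-\mathbf 1_I(s)\,e^{s^2/2}\Phi(s,sY)\to0$ in $L^1$.

None of these limits involves the fit. At a cost of $o(1)$, we may therefore replace $f_x(c)$ by $\Phi(s,sY)$ and $\|x\|$ by $s$, provided we double the length of $J$. Given $c$ and $s$, the term $\langle v,\hat c\rangle$ is a linear function of $Y$ plus a variable independent of $Y$. Conditioning on that variable as well bounds the probability by $Q(2L)$. ∎
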